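# A floor on destructive information interference between tanh-coupled particles

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared environment can hide the interactions within a system. For linear couplings, a tuned active bath makes two particles exactly independent, and simulations have suggested the same for nonlinear ones. We determine how far this cancellation can go for two identical trapped particles with unit diffusion that inhibit each other through the force $-G\tanh$. We optimize over all stationary baths that act equally on both particles, have sign-symmetric statistics, and receive no feedback. No such bath achieves independence: the infimum of the stationary mutual information is of order $G^2e^{-4G}$ for all $G>0$. We obtain its exact prefactor at both weak and strong coupling. At weak coupling, the usual Ornstein–Uhlenbeck bath is asymptotically optimal. At strong coupling, every Gaussian bath leaves information of order one, whereas an explicit three-level bath with rare dyadic shifts reaches the exponentially small floor.

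## I. Introduction

Neurons, genes and colloids are usually observed inside environments that cannot be measured. Their statistical dependencies combine internal interactions with common driving, and the two effects may cancel. Inhibitory feedback, for instance, suppresses the correlations caused by shared input in neural circuits [1,2]. If the cancellation can be complete, no number of stationary snapshots will reveal a dependency.

Nicoletti and Busiello developed an information-theoretic description of this competition [3,4] and applied it to two particles in an active bath [5]. They wrote the mutual information as $I_{xy}=I^{\rm int}_{xy}+I^{\rm env}_{xy}+\Xi_{xy}$. The first two terms are computed without the bath and without the interaction, respectively, and $\Xi_{xy}$ is the interference. Positivity gives $\Xi_{xy}\ge-I^{\rm int}_{xy}-I^{\rm env}_{xy}$, and equality is called total destructive interference. They proved that it occurs for negative linear couplings and reported a similar band in simulations with a $\tanh$ coupling.

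Later work treats interference in linearized systems with correlated noise and switching environments [6], and higher-order dependencies generated by Gaussian environments [7]. In statistics, the independences forced by the interaction graph of a stationary diffusion have been characterized [8], and exact nonlinear cancellations have been constructed in static acyclic models [9]. To our knowledge, no existing result bounds the dependency that must survive when an arbitrary bath opposes a given nonlinear feedback loop.

In this work, we solve this problem up to constant factors for the $\tanh$ model of Ref. [5], over all sign-symmetric baths, and asymptotically exactly in both coupling limits. The band seen in simulations turns out to have a positive floor. At weak coupling the floor is about $0.8\%$ of the internal information, so it is easy to miss numerically. At strong coupling, a non-Gaussian bath improves exponentially on every Gaussian one, and we prove that no further leading-order improvement is possible.

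## II. Information between two particles in an arbitrary shared bath

We take the model of Ref. [5] with $\tau=D_x=D_y=1$ and $g=-G<0$, absorbing the bath coupling into $\eta$:

$$
\dot x=-x-G\tanh y+\sqrt2\,\xi_x+\eta,\qquad
\dot y=-y-G\tanh x+\sqrt2\,\xi_y+\eta. \tag{1}
$$

Here $\xi_x,\xi_y$ are independent standard white noises. Let $(\mathcal Kv)(t)=\int_0^\infty e^{-t'}v(t-t')\,dt'$. We describe the bath through $z=\mathcal K\eta$. Then $\tilde x=x-z$ and $\tilde y=y-z$ obey

$$
\dot{\tilde x}=-\tilde x-G\tanh(\tilde y+z)+\sqrt2\,\xi_x \tag{2}
$$

and the same equation with the particles exchanged.

A *bath* is any real, stationary, jointly measurable process $z$ independent of the thermal noises. It need not be Gaussian, Markovian or continuous, or have any moments. It is *unbiased* if the processes $z$ and $-z$ have the same law. Some such restriction is needed, since a large constant $z$ saturates the $\tanh$ and simply switches the interaction off.

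### A. The information floor

Let $I_*(G)$ be the infimum of the stationary mutual information $I_{xy}$, in nats, over all unbiased baths. With $Z$ a standard Gaussian variable, define

$$
c_0=\sum_{N\ge4,\ N\text{ even}}\frac{\langle\tanh^{(N-1)}(Z)\rangle^2}{N\,N!}\approx1.5\times10^{-3},
\qquad
c_\infty=2e^4\sum_{N\ge3}\frac{w_N\,4^{N-1}}{N\,N!}\approx275,
$$

where $w_N=1$ for odd $N$ and $w_N=2-4N/(2^N-2)$ for even $N$.

**Theorem 1.** There are constants $c,C>0$ such that, for every $G>0$,

$$
c\,G^2e^{-4G}\le I_*(G)\le C\,G^2e^{-4G}.
$$

The ratio $I_*(G)/(G^2e^{-4G})$ tends to $c_0$ as $G\to0$ and to $c_\infty$ as $G\to\infty$.

**Theorem 2.** There is a constant $c>0$ such that every centered Gaussian bath satisfies $I_{xy}\ge c\,I^{\rm int}_{xy}$ for every $G>0$. Moreover, $I^{\rm int}_{xy}\to\log2$ as $G\to\infty$. If $\eta$ is an Ornstein–Uhlenbeck (OU) process with fixed correlation time $\alpha$ and variance $D_\gamma=(1+\alpha^{-1})\langle\operatorname{sech}^2Z\rangle G$, then $I_{xy}/I_*(G)\to1$ as $G\to0$.

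For unbiased baths, the bound of Ref. [5] therefore improves to $\Xi_{xy}\ge-I^{\rm int}_{xy}-I^{\rm env}_{xy}+I_*(G)$, and no larger function of $G$ can replace $I_*$.

### B. Properties of the stationary state

Given $z$, Eq. (2) is an OU process with a bounded extra drift. A quadratic Lyapunov function and Girsanov's theorem give the drift and minorization conditions of Harris' theorem [10], uniformly in $z$. Hence, at fixed $G$, initial conditions are forgotten exponentially fast in total variation, uniformly in $z$. The resulting stationary state satisfies

$$
x=z+\zeta_x-G\,\mathcal K\tanh y,\qquad y=z+\zeta_y-G\,\mathcal K\tanh x, \tag{3}
$$

where $\zeta=(\zeta_x,\zeta_y)=\sqrt2\,\mathcal K\xi$ consists of two independent OU processes of unit variance.

Conditionally on $z$, the particles are exchangeable. For an unbiased bath, their common marginal $p$ is symmetric. We write $P$ for the joint law and $\langle\cdot\rangle_\otimes$ for averages under $p\otimes p$. Constants $c,C$ may change from line to line.

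Let $s=x+y$, $d=x-y$ and $\Delta=d-\zeta_x+\zeta_y$. Equation (3) gives

$$
|\Delta|\le2G,\qquad|\dot\Delta|\le4G,\qquad \mathbb P(d>2G+r)\le e^{-r^2/4}\quad(r\ge0). \tag{4}
$$

The bath drops out of the equation for $d$. With $u(x)=x-G\tanh x$, stationarity therefore yields

$$
\langle T_\chi\rangle=0,\qquad T_\chi=[u(x)-u(y)]\,\chi(d)-2\chi'(d), \tag{5}
$$

for every polynomial or Lipschitz function $\chi$.

The drift in Eq. (2) has divergence $-2$. Given $z$, the entropy of $(\tilde x,\tilde y)$ thus changes at rate $J-2$, where $J=\int|\nabla\rho|^2/\rho$ is the Fisher information of their conditional density. This entropy is bounded, because the second moments and the density are bounded uniformly in $z$. So $\langle J\rangle=2$, and convexity gives $J(P)\le2$. In particular, the density $p$ is at most $1$.

For laws with finite second moments, the HWI inequality [11] states that the entropies differ by at most $W_2\sqrt{J_{\max}}$. Here $W_2$ is the quadratic Wasserstein distance and $J_{\max}$ is the larger Fisher information. Applying it to two joint laws with $J\le2$ and to their marginals gives

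$$
|I_{xy}(P)-I_{xy}(P')|\le3\sqrt2\,W_2(P,P'). \tag{6}
$$

Finally, let $H^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$ be the squared Hellinger distance, so that $H^2(P,p\otimes p)\le I_{xy}$. The Cauchy–Schwarz inequality gives

$$
\begin{gathered}
\nu(E)\le2\mu(E)+2H^2,\\
|\langle T\rangle_\mu-\langle T\rangle_\nu|\le H\big(\|T\|_{L^2(\mu)}+\|T\|_{L^2(\nu)}\big)\le2H\|T\|_{L^2(\nu)}+H^2\sup|T|.
\end{gathered}\tag{7}
$$

## III. Information interference close to independence

Both coupling limits reduce to a quadratic problem in Hermite coefficients. Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^2$. For $\Psi\in L^2(\mathcal N)$, write

$$
\hat\Psi(q)=\int\Psi(v)\,e^{q\cdot v-q\cdot q/2}\,d\mathcal N(v)=\sum_{i,j}c_{ij}\frac{q_1^iq_2^j}{i!\,j!},
\qquad \|\Psi\|^2=\sum_{i,j}\frac{c_{ij}^2}{i!\,j!}.
$$

We use the same norm for the entire function $\hat\Psi$. For a force profile $\phi$, set $\phi_j=\langle\phi^{(j)}(Z)\rangle$ and

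$$
A_\phi(q)=q_1\sum_{N\ge1}\frac{\phi_{N-1}}{N!}q_2^{N-1},\qquad A^T_\phi(q_1,q_2)=A_\phi(q_2,q_1).
$$

Since $\langle\zeta_y(0)\zeta_y(-t)\rangle=e^{-t}$, expanding $\phi$ in Hermite polynomials gives

$$
ik_1\big\langle e^{ik\cdot\zeta}\,\mathcal K\phi(\zeta_y)\big\rangle=e^{-|k|^2/2}A_\phi(ik). \tag{8}
$$

Let $\phi$ be odd and let $B(q)=\sum_{N\ge2}\kappa_Nq^N/N!$ be even. The squared norm of $A_\phi+A_\phi^T+B(q_1+q_2)-B(q_1)-B(q_2)$ is

$$
\mathcal E_\phi(B)=(\phi_1+\kappa_2)^2+\sum_{N\ge4,\ N\text{ even}}\frac{2N(\phi_{N-1}/N+\kappa_N)^2+(2^N-2-2N)\kappa_N^2}{N!}. \tag{9}
$$

The $\kappa_N$ will be rescaled cumulants of the bath. At degree $N$, the interaction produces two mixed monomials, whereas the bath produces all $N-1$ of them. This mismatch creates the floor, much as in the Kac–Bernstein characterization of Gaussian laws [12].

### A. Lower bounds

Consider a sequence of couplings and unbiased baths, and numbers $\varepsilon\to0$ with $I_{xy}/\varepsilon^2\to\ell<\infty$. We pass to subsequences freely.

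**Lemma 1.** Let $U,V$ be the same function of $x$ and of $y$, possibly changing along the sequence, and suppose that the law of $U$ converges weakly to $\Gamma$. There is $\Psi\in L^2(\Gamma\otimes\Gamma)$ with $\|\Psi\|^2\le2\ell$ such that, for all bounded continuous $T(U,V)$,

$$
\mathcal L(T):=\varepsilon^{-1}\big(\langle T\rangle-\langle T\rangle_\otimes\big)\to\int T\Psi\,d(\Gamma\otimes\Gamma).
$$

*Proof.* The Gibbs variational inequality $I_{xy}\ge\varepsilon\lambda\langle T\rangle-\log\langle e^{\varepsilon\lambda T}\rangle_\otimes$ gives $\limsup\lambda\mathcal L(T)\le\ell+\lambda^2\|T\|^2/2$ for all real $\lambda$. Hence $\limsup|\mathcal L(T)|\le\sqrt{2\ell}\,\|T\|$. Extract a limit on a countable $L^2$-dense family, extend it by this bound, and apply the Riesz representation theorem. ∎

**Lemma 2.** Let $X,Y$ be the same function of $x$ and of $y$. Suppose that, with errors in $L^1$,

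$$
X=\zeta_x+\theta+\varepsilon\mathcal KF_x+o(\varepsilon),\qquad Y=\zeta_y+\theta+\varepsilon\mathcal KF_y+o(\varepsilon). \tag{10}
$$

Here $\theta$ depends only on the bath and has a symmetric law, and $F_x,F_y$ are stationary and uniformly integrable along the sequence. Then $\theta\to0$ in probability. For uniformly bounded random variables $M$,

$$
\langle Me^{ik\cdot(X,Y)}\rangle=\langle Me^{ik\cdot\zeta+i(k_1+k_2)\theta}\rangle+i\varepsilon\langle Me^{ik\cdot\zeta}\mathcal K(k_1F_x+k_2F_y)\rangle+o(\varepsilon). \tag{11}
$$

Suppose also that, for $M=1$, the second term is $\varepsilon e^{-|k|^2/2}(A_\phi+A_\phi^T)(ik)+o(\varepsilon)$ with $\phi$ odd. Then the function $\Psi$ of Lemma 1 for $(X,Y)$ satisfies $\|\Psi\|^2=\mathcal E_\phi(B)$, where $B$ is even and entire, and $B(ik)=\lim(\langle e^{ik\theta}\rangle-1)/\varepsilon$.

*Proof.* Let $\beta(k)=\langle e^{ik\theta}\rangle$. Equation (7) with $T=e^{ik(X-Y)}$ gives $\beta(k)^2=1+O(\varepsilon)$. The sum of two independent copies of $\theta$ thus tends to zero, and by symmetry so does $\theta$. Hence $\beta(k)=1+O(\varepsilon)$.

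Equation (11) follows from uniform integrability and $|e^{iv}-1-iv|\le\min(2|v|,v^2)$. Since $A_\phi$ vanishes on both axes,

$$
\hat\Psi(ik)=(A_\phi+A_\phi^T)(ik)+\lim\varepsilon^{-1}\big[\beta(k_1+k_2)-\beta(k_1)\beta(k_2)\big].
$$

Setting $k_2=-k_1$ shows that $B$ exists and extends to an entire function. The last term is then $B(ik_1+ik_2)-B(ik_1)-B(ik_2)$. ∎

### B. Upper bounds

Suppose that a joint law has density $1+\varepsilon\Psi+o(\varepsilon)$, in $L^2$, relative to a fixed product law. Then its mutual information is

$$
\tfrac12\varepsilon^2\|\Psi^\circ\|^2+o(\varepsilon^2), \tag{12}
$$

where $\Psi^\circ$ is $\Psi$ minus its projections on the functions of a single particle. To see this, expand the relative entropies of the joint law and of its marginals, using $0\le(1+v)\log(1+v)-v\le v^2$ for domination.

To obtain such expansions, consider $\dot v=-v+\theta(1,1)+F(v)+\sqrt2\,\xi$ with $\theta$ constant and $F$ bounded. Its stationary density $\rho\in L^2(\mathcal N)$ relative to $\mathcal N$ solves

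$$
\rho=1+(\mathcal R_{\theta(1,1)}+\mathcal R_F)\rho,\qquad\mathcal R_F\rho=(-L_0)^{-1}\nabla^*(F\rho). \tag{13}
$$

Here $L_0$ is the OU generator and $\nabla^*$ is the adjoint of the gradient in $L^2(\mathcal N)$.

The Hermite basis gives $\|\mathcal R_F\rho\|\le\|F\rho\|$ and $\|\mathcal R_{\theta(1,1)}^j\|\le(\sqrt2|\theta|)^j/\sqrt{j!}$. In particular, $1-\mathcal R_{\theta(1,1)}$ is invertible. If $\sup|F|\to0$ and $F/\varepsilon\to(f(v_2),\tilde f(v_1))$ in $L^2(\mathcal N)$, a Neumann series gives, in norm,

$$
\hat\rho=e^{\theta(q_1+q_2)}+o(1),\qquad\text{and for }\theta=0,\quad\hat\rho=1+\varepsilon(A_f+A^T_{\tilde f})+o(\varepsilon). \tag{14}
$$

## IV. Residual information at weak coupling

Let $G\to0$. Equation (3) has the form (10) with $\varepsilon=G$, $(X,Y)=(x,y)$, $\theta=z$ and $F_x=-\tanh y$. Since $\theta\to0$, we have $F_x+\tanh\zeta_y\to0$ in $L^1$. Equation (8) and the two lemmas give $2\ell\ge\mathcal E_\phi(B)$ with $\phi=-\tanh$.

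The function $e^{B(ik)}$ is a continuous limit of symmetric compound Poisson characteristic functions, and $B$ is entire. By the Lévy–Khintchine formula, there is a positive measure $\nu$ with $\kappa_N=\int r^N\nu(dr)$ for even $N\ge4$. Dropping nonnegative terms in Eq. (9),

$$
\mathcal E_\phi(B)\ge2c_0+4\sum_{N\ge4,\ N\text{ even}}\frac{\phi_{N-1}\kappa_N}{N!}
=2c_0+4\int\nu(dr)\int_0^{|r|}\big[\,|\phi_1|v-\langle\tanh(Z+v)\rangle\big]dv .
$$

The sum converges absolutely by Cauchy–Schwarz, since $\mathcal E_\phi(B)<\infty$, and this justifies the exchange. The convolution $\langle\operatorname{sech}^2(Z+v)\rangle$ of two symmetric unimodal functions is largest at $v=0$, where it equals $|\phi_1|$. The bracket is therefore nonnegative, and $\ell\ge c_0$.

For the OU bath of Theorem 2, write $\eta=\sqrt{D_\gamma}\,\omega$ and include $\omega$ as a third standard Gaussian coordinate in Eq. (13). The operator $\mathcal R_{\omega(1,1)}$ is bounded, because it is $(-L_0)^{-1}$ times a quadratic expression in Hermite ladder operators. The Neumann series thus converges for small $G$, and terms containing both the bath and the interaction are $O(G^{3/2})$.

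The bath alone adds a common Gaussian shift of variance $|\phi_1|G$. Equation (12) then gives

$$
I_{xy}=\tfrac12G^2\,\mathcal E_\phi\big(|\phi_1|q^2/2\big)+o(G^2)=c_0G^2+o(G^2).
$$

This proves the weak-coupling statements of both theorems. Without a bath, the same expansion gives $I^{\rm int}_{xy}\sim(\phi_1^2/2+c_0)G^2\approx0.185\,G^2$.

## V. Residual information at strong coupling

Now let $G\to\infty$ and $\varepsilon=2Ge^{-2G}$. Define

$$
a=\operatorname{sgn}x,\quad b=\operatorname{sgn}y,\quad X=x-Ga,\quad Y=y-Gb,\quad\sigma=\frac{a+b}2,\quad n=\frac{a-b}2 .
$$

The interaction is $-G\tanh y=-Gb+h(y)$, where $|h|\le G$ and

$$
h(y)=\varepsilon\,\frac{be^{-2bY}}{1+e^{-2|y|}}=\varepsilon\,\frac{\phi(Y)+b\psi(Y)}{1+e^{-2|y|}},\qquad\phi(v)=-\sinh2v,\quad\psi(v)=\cosh2v. \tag{15}
$$

Call a time *regular* if $|X|,|Y|,|\zeta_x|,|\zeta_y|\le G/8$. Let $m$ be the probability that a given time is not regular.

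At regular times, $|\Delta-2Gn|\le G/2$. By Eq. (4), $n$ takes the same value at two regular times less than $1/4$ apart. A union bound over a time grid gives, for any bath,

$$
\mathbb P\big(n(-t)\ne n(0)\big)\le C(1+t)\,m. \tag{16}
$$

In the rest of this section, the baths are unbiased and $I_{xy}/\varepsilon^2\to\ell<\infty$.

### A. Small information forces localization

A bath could try to exploit brief excursions away from $\pm G$, where the interaction changes by $O(G)$. We exclude this by proving

$$
m\le CG^4\varepsilon^2. \tag{17}
$$

*Step 1: polynomial tests.* Equations (4) and (7) give $\frac12p(x>3G)\le2e^{-G^2/4}+2I_{xy}$. Let $\bar p$ be $p$ conditioned on $|x|\le3G$. Then

$$
H(P,\bar p\otimes\bar p)\le\delta:=C\big(I_{xy}+e^{-G^2/4}\big)^{1/2}.
$$

Fix $j\ge1$ and put $Q(x)=x(x^2-G^2)^{2j-1}$. The equation $\int\chi(x-y)\,\bar p(dy)=Q(x)$ is triangular in the coefficients. It has an odd polynomial solution whose coefficient of degree $i$ is $O(G^{4j-1-i})$.

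The average of $T_\chi$ under $\bar p\otimes\bar p$ is $2\langle uQ-Q'\rangle_{\bar p}$. Its $L^2$ norm is $O(G^{4j})$ under both laws, by Eq. (4). Equations (5) and (7) thus give the approximate Stein identity

$$
|\langle uQ-Q'\rangle_{\bar p}|\le CG^{4j}\delta. \tag{18}
$$

Write $uQ-Q'=(x^2-G^2)^{2j-2}W$, where $W=(x^2-G^2)(xu-1)-(4j-2)x^2$. For large $G$,

$$
\begin{aligned}
W&\ge G^2(2+x^2)/4&&\text{if }|x|\le G/2,\\
W&=|x|(|x|+G)X^2-(4j-1)x^2+G^2+o(1)&&\text{if }G/2\le|x|\le3G.
\end{aligned}\tag{19}
$$

The first line uses $xu\le-x^2/2$, and the second uses $u=X+h(x)$.

Thus $uQ-Q'\ge-CG^{2j}$ on the support of $\bar p$, and $uQ-Q'\ge cG^{4j-2}$ where $|X|>G/32$. For $j=1$ we also have $W\ge G^2(1.8X^2-2.4)$ on the *core* $|X|\le G/16$. Taking $j=3$ and $j=1$ in Eq. (18), with $\delta=O(\varepsilon)$, gives

$$
\bar p(|X|>G/32)=O(G^{-4}),\qquad\langle X^2\mathbf 1_{\rm core}\rangle_{\bar p}\le4/3+o(1). \tag{20}
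$$

*Step 2: the outer region.* Equations (4) and (7) give

$$
p(x>17G/16)\;p(y<-31G/32)=O(\varepsilon^2),
$$

and the second factor tends to $1/2$. We may therefore redefine $\bar p$ by conditioning on $|x|\le17G/16$. Equation (20) and the bound $H(P,\bar p\otimes\bar p)=O(\varepsilon)$ remain valid.

*Step 3: the inner region.* Call $x$ *inner* if $|x|<7G/8$, and let $\mu$ be the $\bar p$-probability of this event. Choose $\chi$ odd, $2G$-periodic on $[-3G,3G]$ and zero outside, with

$$
\chi(v)=\min\{e^{-5G}\sinh(200v),\,1-v/G\}\qquad(0\le v\le G).
$$

Then $|T_\chi|\le CG$ everywhere. Under $\bar p\otimes\bar p$ there are three cases.

- **Neither coordinate is inner.** Then $T_\chi=(v+o(1))\chi(v)-2\chi'(v)$ with $v=X-Y$. This is positive on the linear branch and at least $-Ce^{-5G}$ on the hyperbolic one.
- **One coordinate, say $x$, is inner and the other is in the core.** Then $\chi(d)=(Y-x)/G$. Averaging over the sign of $y$ turns $T_\chi$ into $[2-xu(x)-Yu(y)]/G$. Since $xu(x)\le0$, Eq. (20) shows that its integral over the core is at least $1/(2G)$.
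- **One coordinate is inner and the other is outside the core.** These pairs have mass $O(\mu G^{-4})$.

Let $t_1$ and $t_2$ be the averages of $T_\chi$ and $|T_\chi|$ under $\bar p\otimes\bar p$. The three cases give

$$
\mu\le2G(t_1+Ce^{-5G}),\qquad t_2\le CG^2(t_1+Ce^{-5G}).
$$

Equations (5) and (7) give $t_1\le C\varepsilon\sqrt{Gt_2}+CG\varepsilon^2$. Hence $t_2\le CG^5\varepsilon^2$, then $t_1\le CG^3\varepsilon^2$, and finally $\mu\le CG^4\varepsilon^2$. Together with Step 2 and the Gaussian tails of $\zeta$, this proves Eq. (17).

### B. The bath acts as a common shift

Equation (3) can be rewritten exactly as

$$
X=\zeta_x+z-G(\sigma+\mathcal K\sigma)-G(n-\mathcal Kn)+\mathcal Kh(y), \tag{21}
$$

and likewise for $Y$ with $n$ replaced by $-n$. By Eqs. (16) and (17), the term containing $n$ is $O(Gm)=o(\varepsilon)$ in $L^1$.

We next show that the bath essentially determines $\sigma$. Let $R$ be odd, nondecreasing, Lipschitz and bounded by $1$, with $R(v)=j$ whenever $|v-jG|\le G/3$, for $j=0,\pm1$. Let $\hat v$ be the unique solution, bounded on the whole time axis, of

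$$
\dot{\hat v}=-\hat v-GR(z+\hat v),
$$

and set $\hat\sigma=R(z+\hat v)$. This is an odd functional of the bath alone.

The process $v=-\frac G2\mathcal K(\tanh x+\tanh y)$ solves the same equation with an additive error of size at most $2G$. At regular times $|z+v-G\sigma|\le G/4$, so the error is at most $1$. Monotonicity of $R$ gives

$$
|v-\hat v|\le1+2G\,\mathcal K\mathbf 1_{\text{not regular}}.
$$

By Markov's inequality, $|v-\hat v|\le G/12$ except with probability $Cm$. Hence $\mathbb P(\hat\sigma\ne\sigma)\le Cm$. Equation (10) therefore holds with

$$
\theta=z-G(\hat\sigma+\mathcal K\hat\sigma),\qquad F_x=h(y)/\varepsilon,\qquad F_y=h(x)/\varepsilon.
$$

To check uniform integrability, subtract the two versions of Eq. (21). Since $h=o(1)$ at regular times, $|X-Y-\zeta_x+\zeta_y|\le1$ except with probability $CGm$. Equation (7) and the symmetry of $Y$ give

$$
\mathbb P(|X|>r+1)\le Ce^{-r^2/4}+CG^5\varepsilon^2 .
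$$

Thus $\langle e^{3\min(|X|,G)}\rangle\le C$. Because $aX\ge-G$, Eq. (15) gives $|F_y|\le e^{2\min(|X|,G)}$. Both forces are therefore bounded in $L^{3/2}$, and Lemma 2 applies.

### C. The information that cannot be cancelled

Take $M=2n=a-b$ in Eq. (11). In the first term, replace $n(0)$ by $n(-3G)$ and $\zeta(0)$ by $\zeta(0)-e^{-3G}\zeta(-3G)$. Both changes cost $o(\varepsilon)$. The new Gaussian vector is independent of the bath and of $n(-3G)$, and $\langle n(-3G)\mid z\rangle=0$ by exchangeability. The first term is therefore $o(\varepsilon)$.

It follows that $\langle(a-b)e^{ikX}\rangle=O(\varepsilon)$. Equation (7) gives $\langle be^{ikX}\rangle=O(\varepsilon)$, so

$$
\langle ae^{ikX}\rangle=O(\varepsilon). \tag{22}
$$

Hence $(a,X)$ converges to a fair sign and an independent standard Gaussian. Apply Lemma 1 to $U=(a,X)$ and $V=(b,Y)$, and decompose orthogonally

$$
\Psi=\Psi_1+a\Psi_a+b\Psi_b+ab\Psi_{ab}.
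$$

The component $\Psi_1$ is the function that Lemma 1 associates with $(X,Y)$.

We now evaluate the second term of Eq. (11). At each fixed time $-t$, the vector $(a,b,\zeta_x,\zeta_y)$ converges to four independent variables, and later noise increments are independent of it. Also, $F_x-\phi(\zeta_y)-b\psi(\zeta_y)\to0$ in $L^1$, and Eq. (16) lets us replace $n(0)$ by $n(-t)$. By Eq. (8) and dominated convergence in $t$, this term divided by $\varepsilon e^{-|k|^2/2}$ tends to

$$
(A_\phi+A_\phi^T)(ik)\quad\text{for }M=1,\qquad(A_\psi^T-A_\psi)(ik)\quad\text{for }M=a-b.
$$

The first limit gives $\|\Psi_1\|^2=\mathcal E_\phi(B)$. Here $\phi_{N-1}=-e^22^{N-1}$ for even $N$, so Eq. (9) is minimized term by term at

$$
\kappa_N^*=e^2\frac{2^{N-1}}{2^{N-1}-1}=e^2\sum_{j\ge0}2^j\,(2^{-j})^N. \tag{23}
$$

The minimum is $e^4\sum w_N4^{N-1}/(N\,N!)$, summed over even $N\ge4$.

For the second limit, Eq. (22) shows that $\varepsilon^{-1}e^{|k|^2/2}\langle(a-b)e^{ik\cdot(X,Y)}\rangle_\otimes$ is a function of $k_1$ plus a function of $k_2$, up to $o(1)$. So $\hat\Psi_a-\hat\Psi_b$ has the same mixed coefficients as $A_\psi^T-A_\psi$. Put $\tilde A=A_\psi-e^2q_1$, the mixed part of $A_\psi$. Since $\psi_{N-1}=e^22^{N-1}$ for odd $N$,

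$$
\|\Psi_a\|^2+\|\Psi_b\|^2\ge\tfrac12\|\tilde A^T-\tilde A\|^2=e^4\sum_{N\ge3,\ N\text{ odd}}\frac{4^{N-1}}{N\,N!}. \tag{24}
$$

Adding the two contributions gives $2\ell\ge c_\infty/2$. As $\varepsilon^2=4G^2e^{-4G}$, we conclude that

$$
\liminf_{G\to\infty}\frac{I_*(G)}{G^2e^{-4G}}\ge c_\infty.
$$

## VI. An optimal bath at strong coupling

The values in Eq. (23) are the moments of a positive measure on the points $\pm2^{-j}$, so a bath can realize them. Fix $j_0$. For each $0\le j\le j_0$, let $\theta$ equal each of $\pm2^{-j}$ with probability $e^22^{j-1}\varepsilon$, and let $\theta=0$ otherwise. Independently, choose one of two modes with equal probabilities:

$$
z(t)=\theta\quad\text{(resting)},\qquad z(t)=\theta+G'\varsigma(t)\quad\text{(flipping)}. \tag{25}
$$

Here $G'=G-e^2\varepsilon$, and $\varsigma$ is a $\pm1$ square wave with a uniformly random phase. This bath is stationary and unbiased. The fast oscillation averages the nonlinearity, as dither does in control theory [13].

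At fixed $G$, let the period tend to zero. In the flipping mode, $v=(x,y)-G'\varsigma(1,1)$ converges on finite time intervals to the solution of

$$
\dot v_1=-v_1+\theta+\bar f(v_2)+\sqrt2\,\xi_x,\qquad\bar f(r)=-\frac{G\sinh2r}{\cosh2r+\cosh2G'},
$$

and the exchanged equation. By uniform forgetting, the stationary laws converge too, and $v$ becomes independent of $\varsigma$. The tails are uniformly Gaussian, so the convergence holds in $W_2$. By Eq. (6), the mutual information of the limiting mixture bounds $I_*(G)$ from above.

### A. Confinement

Call a quantity *negligible* if it is $O(e^{-KG})$ for every $K$. We show that the particles stay near $\pm(G,-G)$ in the resting mode, and that $v$ stays near $0$ in the flipping mode. The estimates are uniform in $|\theta|\le1$, and $L$ denotes the relevant generator.

In the resting mode, $\tanh x\pm\tanh y$ equal $2\sinh s/(\cosh s+\cosh d)$ and $2\sinh d/(\cosh s+\cosh d)$, respectively. The interaction always pushes $s$ toward zero, so $\langle\cosh^Ks\rangle\le C_K$.

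For $K\ge40$, let $V=\cosh^Ks/\cosh^{K+1}d$. Direct differentiation gives

$$
LV/V\le(K+1)|d|-2KG\,(1-\operatorname{sech}s\operatorname{sech}d)+E_K(s,d),
$$

where $E_K$ is bounded, continuous, independent of $G$, and equal to $-2$ at the origin.

For large $G$, it follows that $LV\le-V$ whenever $|d|\le1.95G$. Near the origin this comes from $E_K$. Elsewhere the second term dominates: it is at most $-cG$ for $|d|\le\sqrt G$, and it equals $-(2-o(1))KG$ beyond.

For $|d|>1.95G$, we have $LV+V\le C_KG\,e^{-1.95(K+1)G}\cosh^Ks$. Since $\langle LV\rangle=0$, Markov's inequality gives

$$
\mathbb P(|d|\le1.9G)\le e^{1.9(K+1)G}\langle V\rangle\le C_KG\,e^{-KG/20}.
$$

Together with Eq. (4) and the bound on $s$, this shows that $m$ and $\mathbb P(a=b)$ are negligible.

In the flipping mode, $|\bar f(r)|$ increases with $|r|$ and is at most $G/(1+e^{2(G'-|r|)})$. Splitting the range of $|r|$ at $G-\log G$ and $G+\frac14\log G$ gives, for large $G$,

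$$
|r|-|\bar f(r)|\ge\min\{|r|,\tfrac14\log G\}-1 .
$$

For $V=\cosh Kv_1+\cosh Kv_2$, the rearrangement inequality then yields

$$
LV\le K^2V+K\sum_i\sinh(K|v_i|)\big(1-|v_i|+|\bar f(v_i)|\big)\le C_K-V
$$

once $G$ is large. Hence $\mathbb P(|v_i|>G/9)$ is negligible.

### B. Matching the lower bound

From now on, treat $a,b$ as fixed labels and write $(x,y)=(Ga+X,Gb+Y)$. Take $a=-b$ in the resting mode and $a=b=\varsigma(0)$ in the flipping mode. The four label pairs are equally likely. The drift of $X$ is $-X+\theta$ plus the force

$$
G[b-\tanh(Gb+Y)]\quad\text{(resting)},\qquad\bar f(Y+e^2\varepsilon a)-e^2\varepsilon a\quad\text{(flipping)},
$$

and symmetrically for $Y$.

Define a *clipped* dynamics by restricting the argument of each force to $[-G/8,G/8]$. The clipped forces have supremum norms and Lipschitz constants tending to zero, so this dynamics contracts at rate at least $1/2$. Its stationary laws still have $J\le2$.

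Run the true and clipped dynamics with the same noise from time $-G^2$, each started in its stationary law. In the resting mode, choose $a=\operatorname{sgn}d(-G^2)$. Along the true trajectory, clipping changes the force by $O(G)$. By confinement and Eq. (16), it does so at any given time only with negligible probability. The two stationary mixtures are therefore negligibly close in $W_2$, and by Eq. (6) so are their mutual informations.

Divided by $\varepsilon$, the clipped force on $X$ converges in $L^2(\mathcal N)$ to $\phi+b\psi$ in the resting mode and to $\phi-e^2a$ in the flipping mode. Apply Eq. (14) and average over $\theta$. Relative to independent fair signs and standard Gaussians, $(a,X,b,Y)$ has density $1+\varepsilon\Psi+o(\varepsilon)$, where in both modes

$$
\hat\Psi=A_\phi+A_\phi^T+B_{j_0}(q_1+q_2)-e^2(aq_1+bq_2)+n(\tilde A^T-\tilde A),
$$

$$
B_{j_0}(q)=e^2\sum_{j=0}^{j_0}2^j\big[\cosh(2^{-j}q)-1\big].
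$$

The term $aq_1+bq_2$ is a sum of single-particle functions, so it drops out of Eq. (12). Since $\langle n^2\rangle=1/2$, the data-processing inequality gives

$$
I_*(G)\le\tfrac12\varepsilon^2\Big[\mathcal E_\phi(B_{j_0})+\tfrac12\|\tilde A^T-\tilde A\|^2+o(1)\Big].
$$

As $j_0\to\infty$, the coefficients of $B_{j_0}$ converge boundedly to $\kappa_N^*$. The upper bound then matches Eqs. (23) and (24), which proves $I_*(G)\sim c_\infty G^2e^{-4G}$.

The jumps and frozen variables in Eq. (25) are inessential. We may redraw the mode, phase and $\theta$ at rare Poisson times, and smooth $z$ by a short moving average. Uniform forgetting and Eq. (6) show that this changes $I_{xy}$ arbitrarily little at fixed $G$. The result is an ergodic bath with a bounded force $\eta$.

The resting mode with $\theta=0$ is the system without a bath. Its law is within $o(1)$ in $W_2$ of an equal mixture of unit Gaussians at $\pm(G,-G)$. Equation (6) thus gives $I^{\rm int}_{xy}\to\log2$. The decoupling at saturation noted in Ref. [5] holds within each well, while the choice of well still carries one shared bit.

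## VII. Intermediate couplings and Gaussian baths

### A. No cancellation at intermediate coupling

Comparing the system without a bath with $\mathcal N$ in Eq. (6) gives $I_*\le I^{\rm int}_{xy}\le6G$. To finish Theorem 1, it remains to bound $I_*$ away from zero on compact subsets of $(0,\infty)$.

Suppose that $I_{xy}\to0$ along unbiased baths whose couplings converge to $G_0\in(0,\infty)$. By Eqs. (4) and (7), $x$ is tight. By Eq. (3), so is $z(0)$. Along a subsequence, $P\to p_0\otimes p_0$ with $p_0$ symmetric. Equation (4) gives $p_0(x>G_0+r)^2\le e^{-r^2}$, that is,

$$
p_0(x>G_0+r)\le e^{-r^2/2}. \tag{26}
$$

We claim that $z(0)\to0$ in probability. Otherwise, by symmetry, $\mathbb P(z(0)>2\lambda)\ge2\lambda$ along a subsequence, for some $\lambda>0$. Given $\lambda'>0$, tightness and Markov's inequality provide a level $z_0$ such that

$$
\mathbb P\big(z(0)>2\lambda,\ \mathcal K\mathbf 1_{z>z_0}\le\lambda'\big)\ge\lambda.
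$$

Intersect this event with the event that $\zeta_y\le-z_0-G_0-t_0$ throughout $[-t_0,0]$. The intersection has probability bounded below and is independent of $\zeta_x$.

On it, $y\le-t_0+o(1)$ at all times in $[-t_0,0]$ with $z\le z_0$. For large $t_0$ and small $\lambda'$, Eq. (3) then gives $x\ge\zeta_x+G_0+\lambda$. Consequently,

$$
p_0(x\ge G_0+r)\ge c\,\mathbb P(Z\ge r-\lambda)
$$

for all $r$. This contradicts Eq. (26) for large $r$ and proves the claim.

Stationarity of $\langle\tilde x\tilde y\rangle$ in Eq. (2) gives

$$
2\langle\tilde x\tilde y\rangle=-G\langle\tilde x\tanh x+\tilde y\tanh y\rangle.
$$

All terms are uniformly integrable, because $|\tilde x-\zeta_x|,|\tilde y-\zeta_y|\le G$. Since $z(0)\to0$, the limit reads $0=-2G_0\langle x\tanh x\rangle_{p_0}$. This is impossible, as $p_0$ has density at most $1$. Theorem 1 follows. ∎

### B. Gaussian baths leave a fixed fraction

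The preceding results give $I^{\rm int}_{xy}\le C\min(G^2,1)$. In view of Theorem 1, it suffices to exclude a sequence of centered Gaussian baths with $G\to\infty$ and $I_{xy}\to0$.

Equations (18) and (19) did not use the exponential smallness of $I_{xy}$. With $j=1$ and $\delta\to0$, they show that $x/G$ concentrates on $\{0,\pm1\}$. Now take $\chi(d)=(1-2|d|/G)_+\tanh d$ in Eq. (5). Since $d/G$ concentrates on the integers,

$$
\langle\chi(d)(\tanh x-\tanh y)\rangle=G^{-1}\langle d\,\chi(d)-2\chi'(d)\rangle\to0 .
$$

The integrand on the left is nonnegative. It is at least $\tanh^2r$ when $x$ and $-y$ both lie in $[r,G/8]$. By Eq. (7), $p(r\le|x|\le G/8)\to0$ for every $r>0$. Since $p\le1$, we conclude that $|x|/G\to1$ in probability. Thus $s/G$ converges to the values $-2,0,2$ with probabilities $\frac14,\frac12,\frac14$.

The variables $z/G$ are Gaussian and tight, so $x/G$ is bounded in $L^2$. Hence $u(x)/G\to0$ in $L^1$. Equation (3) gives

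$$
(1+\mathcal K)s=2z+\zeta_x+\zeta_y+\mathcal K[u(x)+u(y)].
$$

The inverse of $1+\mathcal K$ is the identity minus convolution with $e^{-2t}$. So $s/G$ differs from a Gaussian variable by $o(1)$ in $L^1$, and it cannot converge to a three-point law. This completes the proof of Theorem 2. ∎

## VIII. Discussions

We have shown that an unbiased shared bath cannot make two particles with inhibitory $\tanh$ coupling independent. The remaining information is of order $(G\operatorname{sech}^2G)^2$. At strong coupling, this is the squared slope of the interaction at its saturated operating points. A bath can cancel the large dependency carried by the signs of the particles, but only part of the weak nonlinear dependency that survives saturation.

The best bath changes with the coupling. At weak coupling, higher bath cumulants can only add information at leading order, so the OU bath of Ref. [5] is already optimal. At strong coupling, no Gaussian spectrum suffices. The optimum is approached by a bath that populates all four sign pairs equally, flips rapidly between the two aligned pairs, and adds rare shifts of size $1,\frac12,\frac14,\dots$

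The uniform constants in our theorems come from compactness and are not explicit, and the exact value of $I_*(G)$ at intermediate coupling remains open. Our proofs also use the symmetry between the particles. It would be interesting to see how the floor changes when they couple unequally to the bath, or when the bath has a limited rate of dissipation and cannot flip arbitrarily fast.
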